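\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs,cite}

\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}^n}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grd}{grad}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Second-Moment Proof of Convergence for Rank-one Riemannian Subspace Descent}
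\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Darmwal and Rajawat for rank-one Riemannian subspace descent on $n\times n$ symmetric positive definite matrices. Under geodesic $L$-smoothness and a spectral gap condition, their method reaches an $\epsilon$-stationary point in $\cO(nL/\epsilon^2)$ iterations of $\cO(n^2\log n)$ flops each. The difficulty lies in showing that the Rayleigh quotient returned by a randomly started power method is large. We multiply this quotient by its own denominator and apply the Cauchy--Schwarz inequality once. This replaces the power method convergence theorem, the Beta distribution, the Paley--Zygmund inequality, and the restriction to a favorable event in the original proof. With the same algorithm and the same number of power iterations, the constant in the iteration bound drops from $96$ to $10$, and from $192$ to $5$ in the strongly convex case.
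\end{abstract}

\section{Introduction}
Riccati, Lyapunov, and related equations $\mathcal{G}(\X)=\zero$ in control theory call for a solution in the set $\Pn$ of $n\times n$ symmetric positive definite (SPD) matrices. One way to find it is to solve
\begin{align}
\min_{\X\in\Pn} f(\X), \label{prob}
\end{align}
with $f(\X)=\|\mathcal{G}(\X)\|_F^2$. For dense data, a full Riemannian gradient step on \eqref{prob} takes $\cO(n^3)$ floating point operations (flops).

The Rank-one Riemannian Subspace Descent (R1RSD) algorithm of Darmwal and Rajawat \cite{DR} moves instead along a single rank-one direction, found by a few power iterations on a transformed gradient. Their main theorem \cite[Thm.~1]{DR} states that $\cO(nL/\epsilon^2)$ such steps, of $\cO(n^2\log n)$ flops each, give an $\epsilon$-stationary point. A companion result \cite[Thm.~2]{DR} gives a linear rate under geodesic strong convexity. Both rest on a lower bound for $\EE[\lambda^2]$, where $\lambda$ is the Rayleigh quotient produced by the power method.

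This quotient is a ratio of two dependent Gaussian quadratic forms, and its denominator $W$ can be arbitrarily small. The analyses reviewed below bound the error in $\lambda$, so they must control the effect of a small $W$. We observe that the theorem never requires dividing by $W$, because
\begin{align}
\EE[\lambda^2]\;\geq\;\frac{(\EE[\lambda W])^2}{\EE[W^2]} \label{idea}
\end{align}
and both $\lambda W$ and $W^2$ are polynomials in the starting vector. The contributions of this note are the following.
\begin{itemize}
\item We prove both theorems from \eqref{idea}, for the unchanged algorithm and with smaller constants. The only Gaussian integrals needed are $\EE[g^2]=1$ and $\EE[g^4]=3$. No result of \cite{DR} and no result on the power method is invoked.
\item As a separate complement, we show that a small change in the direction rule removes both the gap assumption and the factor $\log n$.
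\end{itemize}

\subsection{Related Work}
Subspace and coordinate descent methods on $\Pn$ were developed in \cite{DR23,HJM}. The only earlier analysis of R1RSD known to us is the one in \cite{DR}. It quotes a bound on the error of the Rayleigh quotient in terms of the initial angle \cite{GVL}, restricts to the event that this angle is favorable, and estimates the probability of that event through the Beta law and the Paley--Zygmund inequality.

For positive semidefinite matrices, the randomly started power method was analyzed by Kuczy\'nski and Wo\'zniakowski \cite{KW}. A streamlined account is given by Kireeva and Tropp \cite[Sec.~3.1]{KT}, who write the error as a ratio in independent Gaussian coordinates, integrate out the leading coordinate, and apply Jensen's inequality. We borrow this choice of coordinates. These analyses show that the error tends to zero, which our argument does not, but a descent method needs only a fixed fraction of the dominant eigenvalue. Table~\ref{tab} lists the ingredients of each route.

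Inequality \eqref{idea} is the classical second-moment method. It also underlies the Paley--Zygmund inequality, where an indicator stands in place of $\lambda$. What is new here is applying it to the Rayleigh quotient itself. The passage from a one-step decrease to a convergence rate is standard \cite{Polyak,BAC} and proceeds as in \cite{DR}.

\begin{table}[t]
\centering
\caption{Ways to bound the Rayleigh quotient.}\label{tab}
\begin{tabular}{@{}p{2.1cm}p{5.9cm}@{}}
\toprule
Analysis & Ingredients\\
\midrule
\cite{DR} & Power method error theorem, favorable event, Beta moments, Paley--Zygmund inequality\\[2pt]
\cite{KT} (semidefinite) & Error formula, estimate of a Gaussian integral of a rational function, Jensen's inequality\\[2pt]
This note & Two Gaussian moments, Cauchy--Schwarz inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Background}
We fix notation and recall the few geometric formulas that are needed.

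\subsection{Notation}
Bold capitals are matrices and bold lower case letters are vectors. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. Throughout, $f:\Pn\to[0,\infty)$ is differentiable, with symmetric Euclidean gradient $\grd f$ and Riemannian gradient $\grd^R f$. We write $\X=\B\B^\T$ for the Cholesky factorization and define the transformed gradient
\begin{align}
\bP(\X):=\B^\T\grd f(\X)\,\B .
\end{align}

\subsection{Background on the SPD manifold}
As in \cite{DR}, $\Pn$ carries the affine-invariant metric $\langle\boldsymbol{\xi},\boldsymbol{\eta}\rangle_\X=\tr(\X^{-1}\boldsymbol{\xi}\X^{-1}\boldsymbol{\eta})$; see \cite{SH}. Write tangent vectors at $\X$ as $\B\bS\B^\T$ with $\bS$ symmetric. The metric then becomes $\tr(\bS\bS')$, and the geodesic with initial velocity $\B\bS\B^\T$ reaches $\B e^{\bS}\B^\T$ at time one. Since $\grd^R f(\X)=\X\grd f(\X)\X=\B\bP(\X)\B^\T$, we have
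\begin{align}
\|\grd^R f(\X)\|_\X=\|\bP(\X)\|_F. \label{norm}
\end{align}

\section{The subspace descent algorithm}\label{sec:alg}
This section recalls R1RSD and verifies its cost per iteration. Both the method and the use of low-rank updates to implement it are due to \cite{DR}.

\subsection{Direction selection}
Let $\bP_t=\bP(\X_t)$. Iteration $t$ runs $r$ power iterations on $\bP_t$ from a fresh Gaussian vector, which yields a unit vector $\y_t$ with Rayleigh quotient $\lambda_t$. It then sets
\begin{align}
\X_{t+1}&=\B_t\exp(-\beta_t\lambda_t\y_t\y_t^\T)\B_t^\T \label{geo}\\
&=\X_t+(e^{-\beta_t\lambda_t}-1)(\B_t\y_t)(\B_t\y_t)^\T, \label{rk1}
\end{align}
where the two forms agree because $\y_t\y_t^\T$ is a projection. The steps are collected in Alg.~\ref{alg}. If $\bP_t\neq\zero$, then $\y_t$ is almost surely well defined. If $\bP_t=\zero$, we put $\lambda_t=0$ and $\X_{t+1}=\X_t$.

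\begin{algorithm}[t]
\caption{R1RSD \cite{DR}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\X_0=\B_0\B_0^\T$, $T$, $r$, step sizes $\{\beta_t\}$
\FOR{$t=0,\ldots,T-1$}
\STATE Sample $\bu_t\sim\mathcal{N}(\zero,\I)$, independently of the past
\STATE $\y_t=\bP_t^r\bu_t/\|\bP_t^r\bu_t\|_2$, by $r$ power iterations
\STATE $\lambda_t=\y_t^\T\bP_t\y_t$
\STATE Form $\X_{t+1}$ by \eqref{rk1} and update its factor $\B_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Cost of an iteration}\label{sec:cost}
Call a \emph{formula} any expression built from $\X$ and constant matrices of size at most $n\times n$ by a fixed number of scalings, transposes, sums, products, and inverses, all defined on $\Pn$. The objectives of \cite{DR} belong to the class $\cF$ of sums of a fixed number of terms $\tr\M$, $\|\M\|_F^2$, and $\log\det\M$ (with $\M\succ\zero$), where each $\M$ is a formula.

For $f\in\cF$, the gradient is again a formula. Indeed, the product rule and $d(\M^{-1})=-\M^{-1}(d\M)\M^{-1}$ express every $d\M$ as a sum of terms $\N_1(d\X)\N_2$ with formulas $\N_1,\N_2$. The three scalar terms have differentials $\tr(d\M)$, $2\tr(\M^\T d\M)$, and $\tr(\M^{-1}d\M)$. Hence $df=\tr(\K\,d\X)$ for a formula $\K$, and $\grd f=(\K+\K^\T)/2$.

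Evaluate all intermediate matrices of this formula once, at $\X_0$, and store them. By \eqref{rk1}, an iteration changes $\X$ by a known product $\bU\V^\T$ whose factors have $\cO(1)$ columns. This property passes through scalings, transposes, and sums. It passes through products and inverses by the identities
\begin{align*}
\M'\N'-\M\N&=(\M'-\M)\N'+\M(\N'-\N),\\
(\M')^{-1}-\M^{-1}&=-\M^{-1}\bU(\I+\V^\T\M^{-1}\bU)^{-1}\V^\T\M^{-1},
\end{align*}
where primes mark new values and $\M'=\M+\bU\V^\T$. The second is Woodbury's identity, and its small matrix has determinant $\det\M'/\det\M\neq0$. Each stored matrix, including $\grd f(\X_t)$, is therefore refreshed in $\cO(n^2)$ flops.

The Cholesky factor of an SPD matrix $\X+\alpha\bv\bv^\T$ can be computed from that of $\X$ in $\cO(n^2)$ flops \cite{GGMS}. Applying $\bP_t$ to a vector takes three matrix--vector products. Thus an iteration costs $\cO(rn^2)$ flops.

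\section{Performance Analysis}
Let $D_0=f(\X_0)$, and let $\EE_t$ denote expectation over $\bu_t$ given the past. We use the assumptions of \cite{DR}, written in the coordinates of Section~II. In each, $\X=\B\B^\T\in\Pn$ and the symmetric matrix $\bS$ are arbitrary.

\begin{assumption}[Geodesic $\mu$-strong convexity]\label{a1}
\[
f(\B e^{\bS}\B^\T)\geq f(\X)+\tr(\bP(\X)\bS)+\tfrac{\mu}{2}\|\bS\|_F^2 .
\]
\end{assumption}

\begin{assumption}[Geodesic $L$-smoothness]\label{a2}
\[
f(\B e^{\bS}\B^\T)\leq f(\X)+\tr(\bP(\X)\bS)+\tfrac{L}{2}\|\bS\|_F^2 .
\]
\end{assumption}

\begin{assumption}[Spectral gap]\label{a3}
For a constant $\rho\in(0,1)$, the eigenvalues $p_1,\ldots,p_n$ of $\bP(\X)$, in order of decreasing magnitude, satisfy $|p_i|\leq\rho|p_1|$ for $i\geq2$.
\end{assumption}

The results below need Assumption~\ref{a2} only for the steps actually taken, and Assumption~\ref{a3} only at the iterates. We use the same parameters as \cite{DR}, namely
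\begin{align}
\beta_t=1/L,\qquad r\geq\tfrac12\log_{1/\rho}(8n), \label{par}
\end{align}
so that $n\rho^{2r}\leq1/8$. The following lemma is the core of the proof.

\begin{lemma}\label{lem}
Under Assumption~\ref{a3} and \eqref{par},
\begin{align}
\EE_t[\lambda_t^2]\geq\frac{\|\bP_t\|_F^2}{5n}. \label{key}
\end{align}
\end{lemma}
\begin{IEEEproof}
We may assume $\bP_t\neq\zero$. Let $p_i$ be its eigenvalues and put $a_i=p_i/p_1$. Then $a_1=1$ and
\begin{align}
\sum_{i\geq2}|a_i|^{2r+1}\leq\sum_{i\geq2}a_i^{2r}\leq n\rho^{2r}\leq\tfrac18. \label{tail}
\end{align}
The coordinates $g_i$ of $\bu_t$ in an orthonormal eigenbasis of $\bP_t$ are independent standard Gaussians, and those of $\y_t$ are proportional to $a_i^rg_i$. Therefore
\begin{align*}
\lambda_tW=p_1\sum_i a_i^{2r+1}g_i^2,\quad\text{where}\quad W:=\sum_i a_i^{2r}g_i^2 .
\end{align*}
Since $\EE_t[g_i^2]=1$ and $\EE_t[g_i^2g_j^2]\leq3$ for all $i,j$, \eqref{tail} gives
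\begin{align*}
|\EE_t[\lambda_tW]|\geq\tfrac78|p_1|,\qquad \EE_t[W^2]\leq3\left(\tfrac98\right)^2 .
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
\EE_t[\lambda_t^2]\geq\frac{(\EE_t[\lambda_tW])^2}{\EE_t[W^2]}\geq\frac{49}{243}\,p_1^2\geq\frac{p_1^2}{5},
\end{align*}
and $\|\bP_t\|_F^2\leq np_1^2$ completes the proof.
\end{IEEEproof}

\subsection{Geodesically smooth objectives}
Following \cite{DR}, a run of $T$ iterations yields an $\epsilon$-stationary point if the left side of \eqref{rate} below is at most $\epsilon$. We can now prove the main theorem.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a2} and~\ref{a3}, Alg.~\ref{alg} with the parameters \eqref{par} satisfies
\begin{align}
\EE\Big[\min_{0\leq t<T}\|\grd^R f(\X_t)\|_{\X_t}\Big]\leq\sqrt{\frac{10nLD_0}{T}}. \label{rate}
\end{align}
It thus yields an $\epsilon$-stationary point once $T\geq10nLD_0/\epsilon^2$. For $f\in\cF$ and the least integer $r$ allowed by \eqref{par}, each iteration takes $\cO(n^2\log n)$ flops.
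\end{theorem}
\begin{IEEEproof}
The step \eqref{geo} corresponds to $\bS=-(\lambda_t/L)\y_t\y_t^\T$, for which $\tr(\bP_t\bS)=-\lambda_t^2/L$ and $\|\bS\|_F^2=\lambda_t^2/L^2$. Assumption~\ref{a2} then gives $f(\X_{t+1})\leq f(\X_t)-\lambda_t^2/(2L)$. In particular $0\leq f(\X_t)\leq D_0$, and Lemma~\ref{lem} yields
\begin{align}
\EE\|\bP_t\|_F^2\leq10nL\,\EE[f(\X_t)-f(\X_{t+1})]. \label{dec}
\end{align}
Summing over $t<T$, we find
\begin{align*}
T\Big(\EE\min_{t<T}\|\bP_t\|_F\Big)^2\leq\sum_{t<T}\EE\|\bP_t\|_F^2\leq10nLD_0,
\end{align*}
which is \eqref{rate} by \eqref{norm}. The flop count is that of Section~\ref{sec:cost} with $r=\cO(\log n)$.
\end{IEEEproof}

The corresponding bound in \cite{DR} has $96$ in place of $10$.

\subsection{Geodesically strongly convex and smooth objectives}
Let $\kappa=L/\mu$ and $f^\star=\inf f$. The setting of \cite{DR} is that of a solvable matrix equation, where $f^\star=0$.

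\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3}, Alg.~\ref{alg} with the parameters \eqref{par} satisfies $\EE[f(\X_T)]-f^\star\leq\epsilon$ once $T\geq5n\kappa\log(D_0/\epsilon)$.
\end{theorem}
\begin{IEEEproof}
Every SPD matrix has the form $\B e^{\bS}\B^\T$. Taking the infimum over $\bS$ on both sides of Assumption~\ref{a1} therefore gives $f^\star\geq f(\X_t)-\|\bP_t\|_F^2/(2\mu)$. With $\Delta_t=\EE[f(\X_t)]-f^\star$, inequality \eqref{dec} now implies $2\mu\Delta_t\leq10nL(\Delta_t-\Delta_{t+1})$. Hence
\begin{align*}
\Delta_{t+1}\leq\Big(1-\frac{1}{5n\kappa}\Big)\Delta_t,
\end{align*}
and $\Delta_T\leq e^{-T/(5n\kappa)}D_0$.
\end{IEEEproof}

The contraction factor in \cite{DR} has $192$ in place of $5$. The statement of \cite[Thm.~2]{DR} lists only Assumptions~\ref{a1} and~\ref{a2}, but its proof uses an estimate derived from Assumption~\ref{a3}, so we list all three. No case of the printed statement is lost. For $n=1$ the gap condition is empty. For $n\geq2$, the first two assumptions cannot both hold on all of $\Pn$: this manifold contains a totally geodesic hyperbolic plane, and on a hyperbolic disc of radius $R$ they force $L/\mu=\Omega(R)$ \cite[Thm.~A.1]{HM}, \cite[App.~I]{CB}. It therefore matters that Theorem~\ref{thm2} needs smoothness only along the steps taken.

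\subsection{A variant without the spectral gap}
The proofs above are complete, and this subsection concerns a modified algorithm. For Alg.~\ref{alg} itself, \eqref{key} requires some spectral condition. If $\bP_t$ has eigenvalues $+1$ and $-1$ in equal numbers, then $\y_t$ is uniform on the sphere for every $r$, so $\EE_t[\lambda_t^2]=2/(n+2)$ although $\|\bP_t\|_F^2/n=1$.

The remedy is to combine consecutive power iterates, as Krylov methods do \cite{KW}. One power step is then enough, as in low-rank communication compression \cite{VKJ}. For $\bP_t\neq\zero$, put
\begin{align*}
\bv=\frac{\bu_t}{\|\bu_t\|_2},\qquad \z_\pm=\bv\pm\frac{\bP_t\bv}{\|\bP_t\bv\|_2}.
\end{align*}
Among the nonzero vectors $\z_\pm$, pick one whose Rayleigh quotient has the largest magnitude, and normalize it to obtain $\y_t$ in Step~3. This takes two products with $\bP_t$. By polarization,
\begin{align*}
4\|\bP_t\bv\|_2&=\z_+^\T\bP_t\z_+-\z_-^\T\bP_t\z_-\\
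&\leq|\lambda_t|\left(\|\z_+\|_2^2+\|\z_-\|_2^2\right)=4|\lambda_t| .
\end{align*}
As $\EE_t[\bv\bv^\T]=\I/n$, it follows that $\EE_t[\lambda_t^2]\geq\|\bP_t\|_F^2/n$. Assumption~\ref{a3} entered the two theorems only through \eqref{key}. Both therefore hold for this variant without Assumption~\ref{a3}, with the constants $10$ and $5$ replaced by $2$ and $1$, and with $\cO(n^2)$ flops per iteration for $f\in\cF$.

\section{Conclusion}
The guarantees for R1RSD require only that the squared Rayleigh quotient be, on average, a fixed fraction of the squared dominant eigenvalue. Once the denominator is cleared, this follows from two Gaussian moments and the Cauchy--Schwarz inequality. The complexity bounds of \cite{DR} then follow with smaller constants. We have not tested the gap-free variant numerically, and its practical performance relative to Alg.~\ref{alg} remains to be examined.

\begin{thebibliography}{99}
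\footnotesize
\bibitem{DR} Y.~Darmwal and K.~Rajawat, ``Rank-one Riemannian subspace descent for nonlinear matrix equations,'' arXiv:2601.14933, 2026.

\bibitem{DR23} Y.~Darmwal and K.~Rajawat, ``Low-complexity subspace-descent over symmetric positive definite manifold,'' arXiv preprint, 2023.

\bibitem{HJM} A.~Han, P.~Jawanpuria, and B.~Mishra, ``Riemannian coordinate descent algorithms on matrix manifolds,'' in \emph{Proc. ICML}, 2024.

\bibitem{GVL} G.~H. Golub and C.~F. Van~Loan, \emph{Matrix Computations}, 4th~ed. Johns Hopkins Univ. Press, 2013.

\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski, ``Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~13, no.~4, pp.~1094--1122, 1992.

\bibitem{KT} A.~Kireeva and J.~A. Tropp, ``Randomized matrix computations: Themes and variations,'' arXiv:2402.17873, 2024.

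\bibitem{Polyak} B.~T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.

\bibitem{BAC} N.~Boumal, P.-A. Absil, and C.~Cartis, ``Global rates of convergence for nonconvex optimization on manifolds,'' \emph{IMA J. Numer. Anal.}, vol.~39, no.~1, pp.~1--33, 2019.

\bibitem{SH} S.~Sra and R.~Hosseini, ``Conic geometric optimization on the manifold of positive definite matrices,'' \emph{SIAM J. Optim.}, vol.~25, no.~1, pp.~713--739, 2015.

\bibitem{GGMS} P.~E. Gill, G.~H. Golub, W.~Murray, and M.~A. Saunders, ``Methods for modifying matrix factorizations,'' \emph{Math. Comp.}, vol.~28, no.~126, pp.~505--535, 1974.

\bibitem{HM} L.~Hamilton and A.~Moitra, ``A no-go theorem for acceleration in the hyperbolic plane,'' arXiv:2101.05657, 2021.

\bibitem{CB} C.~Criscitiello and N.~Boumal, ``Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles,'' arXiv:2111.13263, 2021.

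\bibitem{VKJ} T.~Vogels, S.~P. Karimireddy, and M.~Jaggi, ``PowerGossip: Practical low-rank communication compression in decentralized deep learning,'' arXiv:2008.01425, 2020.
\end{thebibliography}

\end{document}
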